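# Output-Feedback Safe Control with Informed Nominal Controllers: Critical Margins and a Gated Filter

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies safety filters for discrete-time linear Gaussian systems in which the filter acts on a Kalman estimate while the nominal controller sees the true state. We show that such a controller can defeat the Jensen-based barrier filter without ever violating its constraint. For time-invariant systems with unconstrained inputs and small noise, and with the filter at its tightest setting for each decay rate, we determine the exact critical margin in two cases: fully actuated systems whose barrier has compact regular level sets, and arbitrarily actuated systems with a feasible ellipsoidal barrier. The critical margin scales with the standard deviation of the noise, whereas the Jensen margin scales with its variance. We then show that ignoring the nominal command near the boundary restores a margin of the order of the variance, up to explicit dimensional and logarithmic factors. This remedy covers time-varying systems and nonconcave barriers that are bounded above and have bounded Hessian. It needs no feasibility beyond that of the original filter.

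## I. Introduction

A safety filter lets an unverified controller operate a safety-critical plant. It inspects each nominal command and changes it as little as safety requires. Control barrier functions (CBFs) are a standard way to build such filters, in continuous time [1] and in discrete time [2].

When the state must be estimated, one approach is to bound the estimation error and enforce safety for every error within the bound [3], [4], [5]. The resulting guarantees hold path by path. Their price is a tightening proportional to the error bound.

Stochastic barrier conditions can be less restrictive, because zero-mean errors cancel over time. Cosner et al. [6] showed that a margin proportional to the noise variance compensates for the Jensen gap, and exponential tail bounds were obtained in [7], [8]. Stochastic CBFs were combined with state estimators in [9], [10], [11]. Zhao, Cai and Yin [12] extended the Jensen-based filter to Kalman estimates and nonconcave barriers, with an explicit bound on the exit probability.

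This cancellation, however, depends on who chooses the input. In [12] the nominal sequence is given, and in [11] the input is adapted to the observations. A human operator or a learned policy with its own cameras may know more than the filter does. It can then partly predict the next correction of the Kalman estimate, and choose among the permitted inputs one for which that correction is harmful.

In this paper, we ask how large the margin must be when the nominal controller sees the true state, and whether the extra margin can be avoided. To our knowledge, neither question has been studied.

Several related ideas come from other settings. Extra information creates a drift in models of insider trading [13], and adaptive selection biases statistical estimates [14]. Our change of measure follows the max-information argument of [15]. Switching to a trusted controller is the Simplex architecture [16]. The difficulty specific to our setting is that the untrusted controller chooses the handover state with knowledge of the innovations that the trusted one will face. Unlike the data-injection attacks of [17], our attacks falsify no signal and leave the innovations unchanged.

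Our contributions are the following.

- First, for time-invariant systems with a steady-state Kalman filter and small noise, we give a sufficient margin for barriers with compact regular level sets. It is a Gaussian mean width of the barrier gradients. For fully actuated systems it is an exact threshold: the exit probability is exponentially small above it, and can be exponentially close to one below it.
- Second, in the same regime we find the exact threshold for feasible ellipsoidal barriers under any actuation, and a linear-algebraic test for its positivity. It is positive for every controllable and observable single-output plant with nonzero Kalman gain.
- Finally, for time-varying systems and the barrier class of [12], we analyze a memoryless gate. It converts a failure probability $\delta$ for one uninformed excursion into a risk of order $\delta(\ln(1/\delta))^{n/2}$ per step against every informed controller, where $n$ is the state dimension.

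Section II formulates the problem, Section III proves the results, Section IV works out an example, and Section V concludes.

## II. Preliminaries

### A. System Model

We consider the system

$$x_{k+1}=A_kx_k+B_ku_k+w_k,\qquad y_k=C_kx_k+v_k, \tag{1}$$

with state $x_k\in\mathbb R^n$ and unconstrained input $u_k\in\mathbb R^m$. As in [12], the filter runs the Kalman predictor

$$\hat x_{k+1}=z_k+\nu_k,\qquad z_k=A_k\hat x_k+B_ku_k,\qquad \nu_k=K_k\tilde y_k. \tag{2}$$

Here $\tilde y_k=y_k-C_k\hat x_k$ is the innovation, $K_k=A_kP_kC_k^\top(C_kP_kC_k^\top+R_k)^{-1}$, and $P_k$ solves the Riccati recursion.

**Assumption 1.** The vectors $x_0\sim\mathcal N(\hat x_0,P_0)$, $w_k\sim\mathcal N(0,Q_k)$ and $v_k\sim\mathcal N(0,R_k)$ are mutually independent, and $R_k\succ0$, $P_k\succ0$ for all $k$.

The error $e_k=x_k-\hat x_k$ satisfies

$$e_{k+1}=(A_k-K_kC_k)e_k+w_k-K_kv_k,\qquad \nu_k=K_kC_ke_k+K_kv_k. \tag{3}$$

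The input does not appear in (3). However it is chosen, $e_k\sim\mathcal N(0,P_k)$ and the innovations are independent centered Gaussian vectors [18]. We write $\Sigma_k=\operatorname{cov}(\nu_k)$.

**Definition 1 (Informed Controller).** A nominal controller is *uninformed* if its command $\hat u_k$ is a function of $y_{0:k-1}$ and an independent random seed. It is *informed* if $\hat u_k$ may also depend on $x_{0:k}$.

Let $\mathcal G_k$ be generated by the seed, $x_0$, $w_{0:k-1}$ and $v_{0:k-1}$. Informed commands are $\mathcal G_k$-measurable, and $(w_k,v_k)$ is independent of $\mathcal G_k$. Thus an informed controller knows no future noise. It does know $\mathbb E[\nu_k\mid\mathcal G_k]=K_kC_ke_k$.

Given a safety function $h$ and a horizon $T\ge1$, the exit probability is

$$P_e=\mathbb P\Big[\min_{0\le k\le T}h(x_k)<0\Big].$$

### B. Jensen-Based Safety Filter

**Assumption 2.** The function $h$ is twice continuously differentiable, $\|\nabla^2h\|\le\lambda$ for some $\lambda>0$, and $M:=\sup h\in(0,\infty)$.

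Put $V=M-h\ge0$. Taylor's theorem gives

$$\big|V(z+d)-V(z)-\nabla V(z)^\top d\big|\le\tfrac\lambda2\|d\|^2. \tag{4}$$

Taking $d=-\nabla V(z)/\lambda$ shows that $\|\nabla V\|^2\le2\lambda V$. Substituting this back into (4) shows that $\sqrt V$ is Lipschitz.

Following [9], [12], fix $\sigma\in(0,1)$ and $\gamma$ with $\mathbb P[\max_{k\le T}\|e_k\|>\gamma]\le\sigma$. Let $h_\gamma$ be the supremum of $h$ within distance $\gamma$ of its zero set, and suppose $\hat M:=M-h_\gamma>0$. If $V(\hat x_k)<\hat M$ and $\|e_k\|\le\gamma$, the segment from $\hat x_k$ to $x_k$ contains no zero of $h$. For any inputs, therefore,

$$P_e\le\sigma+\mathbb P\Big[\max_{k\le T}V(\hat x_k)\ge\hat M\Big]. \tag{5}$$

The filter of [12] has a decay factor $\alpha\in(0,1)$ and a margin $c\ge0$. With $\hat h=h-h_\gamma$, it returns an input nearest to $\hat u_k$ such that $\hat h(z_k)-c\ge\alpha\hat h(\hat x_k)$. Equivalently,

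$$V(z_k)\le\alpha V(\hat x_k)+b,\qquad b:=(1-\alpha)\hat M-c. \tag{6}$$

We call such inputs *admissible*. Throughout, Assumptions 1 and 2 hold, (6) is feasible at every time and every estimate, and ties are broken measurably. Feasibility forces $b\ge0$, so $b=0$ is the tightest setting for a given $\alpha$.

Fix positive numbers $\psi\ge\frac\lambda2\max_k\operatorname{tr}\Sigma_k$ and $q\ge\lambda\max_k\|\Sigma_k\|$. The number $\psi$ is the Jensen margin. For uninformed controllers, (4) and (6) make $V(\hat x_k)+(T-k)(b+\psi)$ a nonnegative supermartingale. This yields a simplified form of [12, Theorem 1]:

$$P_e\le\sigma+\frac{V(\hat x_0)+T(b+\psi)}{\hat M}. \tag{7}$$

We also need an exponential version, in the spirit of [7], [8]. Define

$$\Theta(\ell)=\frac1q\Big(1-\alpha-\frac{b+\psi}{\ell}\Big).$$

**Lemma 1 (Uninformed Excursions).** Let $0<\ell<\ell'$ and $\Theta(\ell)>0$, and let the inputs be admissible and uninformed. From any estimate in $\{V\le\ell\}$, the probability of reaching $\{V\ge\ell'\}$ before the next visit to $\{V\le\ell\}$ is at most $e^{-\Theta(\ell)(\ell'-\ell)}$. Hence, if $V(\hat x_0)\le\ell$,

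$$\mathbb P\Big[\max_{k\le T}V(\hat x_k)\ge\ell'\Big]\le Te^{-\Theta(\ell)(\ell'-\ell)}.$$

*Proof.* Write $\Theta=\Theta(\ell)$ and $g=\nabla V(z)$, and note that $\Theta q<1$. By (4), Gaussian integration and $\|g\|^2\le2\lambda V(z)$,

$$\begin{aligned}
\mathbb E e^{\Theta V(z+\nu_k)}
&\le\det(I-\Theta\lambda\Sigma_k)^{-1/2}\exp\Big(\Theta V(z)+\tfrac{\Theta^2}{2}g^\top\Sigma_k(I-\Theta\lambda\Sigma_k)^{-1}g\Big)\\
&\le\exp\Big(\frac{\Theta(V(z)+\psi)}{1-\Theta q}\Big).
\end{aligned}$$

For $z=z_k$, constraint (6) bounds this by $\exp(\Theta\max\{V(\hat x_k),\ell\})$. After one step, $e^{\Theta V(\hat x_k)}$ thus has mean at most $e^{\Theta\ell}$, and it is a supermartingale until the estimate is again in $\{V\le\ell\}$. Ville's inequality proves the first claim. A union bound over the starting time of the excursion proves the second. ∎

**Problem 1.** Determine the margin at which (6) is safe against all informed nominal controllers. Then modify the filter so that it is safe against them with a margin comparable to the one required by Lemma 1.

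## III. Main Results

We first find the critical margin for general barriers, then treat underactuated systems, and finally analyze the gated filter.

### A. Critical Margin for General Barriers

This subsection and the next concern the following regime.

**Assumption 3.** The matrices $A,B,C$ are constant, and $(Q_k,R_k,P_k)=\varepsilon^2(Q,R,P)$. The corresponding steady-state gain $K$ makes $F=A-KC$ Schur stable. The initial estimate is fixed, with $\ell_0:=V(\hat x_0)\in(0,M)$. The filter has $b=0$ and $\alpha=1-\kappa\varepsilon$ for a fixed $\kappa>0$, so its margin is $c=\kappa\varepsilon\hat M$.

**Definition 2 (Safe and Unsafe Rates).** The rate $\kappa$ is *safe* if there is $a>0$ such that

$$P_e\le Te^{-a/\varepsilon}$$

for all small $\varepsilon$, all $T$ and all informed nominal controllers. It is *unsafe* if there are $a,\tau>0$ such that, for all small $\varepsilon$, some nominal law depending only on $(x_k,\hat x_k)$ issues only admissible commands and achieves

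$$P_e\ge1-e^{-a/\varepsilon}\qquad\text{for all }T\ge\tau/\varepsilon.$$

Against uninformed controllers every $\kappa>0$ satisfies the first bound, by Lemma 1 and (5) with $\gamma=\sqrt\varepsilon$. Note also that an attack remains admissible when $\alpha$ or $b$ increases. One unsafe rate therefore defeats every filter with $1-\alpha=o(\varepsilon)$, including those with $1-\alpha$ of the order of $\psi$.

Let $\bar\xi\sim\mathcal N(0,P)$ and $r_k=\varepsilon^2+\|\nu_k\|^2+\|e_{k+1}\|^2$. We use Gaussian concentration [19, Theorem 5.5]: an $L$-Lipschitz function $\phi$ of a standard Gaussian vector satisfies $\mathbb Ee^{u(\phi-\mathbb E\phi)}\le e^{L^2u^2/2}$ for all real $u$.

**Lemma 2 (Fluctuations).** Let Assumption 3 hold, let $\phi$ be Lipschitz with $\mathbb E\phi(\bar\xi)<0$, and let $L,\eta>0$. There are $a,\Delta,\varepsilon_0>0$ with the following property. Suppose $\varepsilon<\varepsilon_0$ and $D_k$ is $\mathcal G_{k+1}$-measurable with

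$$\mathbb E[e^{uD_k}\mid\mathcal G_k]\le e^{L\varepsilon^2u^2}\qquad\text{for all real }u. \tag{8}$$

Then, with probability at least $1-Te^{-a/\varepsilon}$, we have $\|e_k\|,\|\nu_k\|\le\sqrt\varepsilon$ for all $k\le T$, and

$$\sum_{k=s}^{t-1}\big(\varepsilon\phi(e_k/\varepsilon)+D_k+Lr_k\big)\le\eta-\Delta\varepsilon(t-s)\qquad\text{for all }0\le s\le t\le T. \tag{9}$$

*Proof.* Put $\Delta=-\mathbb E\phi(\bar\xi)/3$. By Gaussian tail bounds, the inequalities $\|e_k\|,\|\nu_k\|\le\sqrt\varepsilon$ and $Lr_k\le\Delta\varepsilon$ hold for all $k\le T$ outside an event of probability $Te^{-a_1/\varepsilon}$, for some $a_1>0$.

The autocovariances of $e_k$ decay geometrically. Hence the covariance matrix of $(e_s,\dots,e_{t-1})$ has norm $O(\varepsilon^2)$, uniformly in $j=t-s$. By Gaussian concentration and (8), the centered version of $\sum_{k=s}^{t-1}(\varepsilon\phi(e_k/\varepsilon)+D_k)$ exceeds $\eta+\Delta\varepsilon j$ with probability at most

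$$2\exp\Big(-\frac{a_2(\eta+\Delta\varepsilon j)^2}{\varepsilon^2j}\Big)\le2\exp\Big(-\frac{2a_2\eta\Delta}{\varepsilon}-a_2\Delta^2j\Big)$$

for some $a_2>0$. Sum over $j\ge1$ and $s<T$. Outside all these events, the left side of (9) is at most $\eta+(-3+1+1)\Delta\varepsilon j$. ∎

Define

$$f(\ell,\xi)=\max_{V(z)=\ell}\nabla V(z)^\top KC\xi,\qquad g(\ell)=\mathbb Ef(\ell,\bar\xi).$$

Thus $g(\ell)$ is the Gaussian mean width of the gradients on a level set, measured with the predictable part of the Kalman correction.

**Theorem 1.** Let Assumption 3 hold. Suppose that $\{V\le M'\}$ is compact for some $M'>M$, and that $\nabla V\ne0$ on $\{\ell_0\le V\le M\}$. Put

$$\kappa^*=\min_{\ell_0\le\ell\le M}\frac{g(\ell)}{\ell}.$$

- i) Every $\kappa>\kappa^*$ is safe.
- ii) If $\operatorname{rank}B=n$, every $\kappa<\kappa^*$ is unsafe.
- iii) If $K\ne0$, then $\kappa^*>0$.

*Proof.* Choose a compact interval $\mathcal I\subset(0,M')$ that contains $[\ell_0,M]$ in its interior and contains no critical value of $V$. The flow of $\nabla V/\|\nabla V\|^2$ carries the corresponding level sets continuously onto one another. Hence, for $\ell,\ell'\in\mathcal I$,

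$$|f(\ell,\xi)-f(\ell',\xi)|\le\omega(|\ell-\ell'|)\,\|\xi\|,$$

where $\omega$ is nondecreasing and $\omega(0^+)=0$. In particular, $g$ is continuous. Each $f(\ell,\cdot)$ is Lipschitz and positively homogeneous.

The variables $D_k=\mathbf 1\{V(z_k)\in\mathcal I\}\nabla V(z_k)^\top Kv_k$ satisfy (8) for some $L\ge\lambda/2$ that does not depend on the controller. When $V(z_k)\in\mathcal I$, (3) and (4) give

$$\big|V(\hat x_{k+1})-V(z_k)-\nabla V(z_k)^\top KCe_k-D_k\big|\le Lr_k. \tag{10}$$

Once $\eta$ is fixed below, we take $\varepsilon$ so small that moving a point of $\{V\le M'\}$ by at most $\sqrt\varepsilon$ changes $V$ by less than $\eta$.

i) Choose $\ell\in(\ell_0,M)$ with $g(\ell)<\kappa\ell$. Choose $\eta$ so that $[\ell-3\eta,\ell+3\eta]\subset(\ell_0,M)$ and

$$\phi(\xi)=f(\ell,\xi)+\omega(3\eta)\|\xi\|-\kappa(\ell-3\eta)$$

has negative mean. Work on the event of Lemma 2.

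Suppose there is a first time $t\le T$ with $V(\hat x_t)>\ell+\eta$. Let $s-1$ be the last earlier time with $V(\hat x_{s-1})\le\ell-2\eta$. Then $V(\hat x_s)\le\ell-\eta$. For $s\le k<t$,

$$\ell-3\eta\le V(\hat x_{k+1})-\eta\le V(z_k)\le V(\hat x_k)\le\ell+\eta.$$

For these $k$, (6) and (10) give

$$V(\hat x_{k+1})-V(\hat x_k)\le\varepsilon\phi(e_k/\varepsilon)+D_k+Lr_k.$$

Summing and using (9) yields $2\eta\le\eta$, a contradiction. Hence $V(x_k)\le\ell+2\eta<M$ for all $k\le T$.

ii) Whenever $\alpha V(\hat x_k)\in\mathcal I$, let the nominal controller request

$$z_k\in\arg\max\big\{\nabla V(z)^\top KC(x_k-\hat x_k):\ V(z)=\alpha V(\hat x_k)\big\}.$$

This is possible because $B$ has rank $n$, and the request is admissible. At other times it follows any admissible feedback of $\hat x_k$.

Choose $\eta$ so that, for every $\ell\in[\ell_0,M+\eta]$, we have $[\ell-2\eta,\ell+2\eta]\subset\mathcal I$ and

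$$\phi_\ell(\xi)=\kappa(\ell+\eta)-f(\ell,\xi)+\omega(2\eta)\|\xi\|$$

has negative mean. Apply Lemma 2 to $\phi_\ell$ and $-D_k$ for the finitely many levels $\ell=\ell_0+j\eta\le M+\eta$, $j\ge0$. Take the smallest $a$ and $\Delta$, and work on the intersection of the events.

Suppose $V(\hat x_s)\in[\ell,\ell+\eta)$ for one of these levels. Up to and including the first time $t\ge s$ with $V(\hat x_t)\ge\ell+\eta$, we have

$$V(\hat x_t)\ge\ell-\eta+\Delta\varepsilon(t-s).$$

This follows by induction on $t$. The bound at earlier times keeps $V(z_k)$ within $2\eta$ of $\ell$, so (10) and (9) apply.

The level $\ell+\eta$ is therefore reached within $\lceil2\eta/(\Delta\varepsilon)\rceil$ steps. Climbing the levels in turn gives $V(\hat x_t)>M+\eta$, and hence $V(x_t)>M$, at some time $t\le\tau/\varepsilon$ with $\tau$ independent of $\varepsilon$. On this horizon the exceptional events have probability $O(\varepsilon^{-1}e^{-a/\varepsilon})$, and decreasing $a$ proves the claim.

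iii) For $d\ne0$, maximize $d^\top z$ over $\{V\le\ell\}$. At a maximizer, $V=\ell$ and $\nabla V$ is a positive multiple of $d$. Therefore

$$g(\ell)\ge\min_{V=\ell}\|\nabla V\|\cdot\mathbb E\|KC\bar\xi\|.$$

The last factor is positive because $KCPA^\top=K(CPC^\top+R)K^\top\ne0$. ∎

### B. Underactuated Systems with Ellipsoidal Barriers

With fewer inputs the controller cannot reach a whole level set, and each choice restricts later ones. For ellipsoids there is nevertheless an exact threshold.

Let $h(x)=M-x^\top Hx$ with $H\succ0$, and let $B\ne0$. We use coordinates in which $H=I$. The attainable points $z_k$ depend only on the range of $B$, so we may also take $B^\top B=I$. Put

$$\bar A=(I-BB^\top)A,\qquad\alpha_0=\|\bar A\|^2.$$

With $b=0$, feasibility means $\alpha\ge\alpha_0$, so $\alpha_0<1$. For unit vectors $p\in\mathbb R^n$ and $\theta\in\mathbb R^m$, define the unit vector

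$$S(p,\theta)=\bar Ap+\sqrt{1-\|\bar Ap\|^2}\,B\theta.$$

These are the successors of $p$ that lie on the same level set.

The scaled error $\xi_k=e_k/\varepsilon$ obeys $\xi_{k+1}=F\xi_k+\zeta_k$, where $\zeta_k\sim\mathcal N(0,Q+KRK^\top)$. Consider the auxiliary control problem with state $(\bar p_k,\xi_k)$, transition $\bar p_{k+1}=S(\bar p_k,\theta_k)$ and reward $\bar p_{k+1}^\top KC\xi_k$. It does not involve $\varepsilon$. Let

$$G=\sum_{j\ge0}(\bar A^\top)^jKCF^j,$$

which is the solution of $G=KC+\bar A^\top GF$.

**Lemma 3.** The auxiliary problem has the same optimal long-run average reward $\mu^*$ from every initial state, and

$$\sqrt{1-\alpha_0}\;\mathbb E\|B^\top G\bar\xi\|\le\mu^*\le\mathbb E\|B^\top G\bar\xi\|. \tag{11}$$

Moreover, there are a function $\Psi$ and a constant $L$ such that

$$\mu^*+\Psi(p,\xi)=\max_{\|\theta\|=1}\big\{S(p,\theta)^\top KC\xi+\mathbb E\Psi(S(p,\theta),F\xi+\zeta_0)\big\}, \tag{12}$$

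$$|\Psi(p,\xi)-\Psi(p',\xi')|\le L(1+\|\xi\|)\|p-p'\|+L\|\xi-\xi'\|. \tag{13}$$

*Proof.* We first show that $S(\cdot,\theta)$ contracts the sphere. Let $E=(\alpha_0I-\bar A^\top\bar A)^{1/2}$, so that $1-\|\bar Ap\|^2=1-\alpha_0+\|Ep\|^2$. Since $B^\top\bar A=0$, the Cauchy–Schwarz inequality gives

$$\begin{aligned}
S(p,\theta)^\top S(p',\theta)&\ge(\bar Ap)^\top\bar Ap'+1-\alpha_0+(Ep)^\top Ep'\\
&=1-\alpha_0+\alpha_0p^\top p'.
\end{aligned}$$

Hence $\|S(p,\theta)-S(p',\theta)\|\le\sqrt{\alpha_0}\,\|p-p'\|$.

We now use the vanishing discount method [20]. Let $\Psi_\varrho$ be the optimal reward with discount factor $\varrho<1$. Regard a policy as a sequence of functions of the past noises $\zeta_j$, and apply the same policy from two initial states. The directions approach each other geometrically by the contraction, and so do the errors by the stability of $F$. Also, $\mathbb E\|\xi_k\|=O(1+\|\xi_0\|)$ uniformly in $k$. Thus $\Psi_\varrho$ satisfies (13) with $L$ independent of $\varrho$, and $(1-\varrho)\Psi_\varrho(p_*,0)$ is bounded for a fixed $p_*$.

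By the Arzelà–Ascoli theorem, along some sequence $\varrho\uparrow1$ the functions $\Psi_\varrho-\Psi_\varrho(p_*,0)$ converge locally uniformly to a limit $\Psi$, and $(1-\varrho)\Psi_\varrho(p_*,0)$ converges to a number $\mu^*$. Dominated convergence in the discounted Bellman equation gives (12). Since $\Psi=O(1+\|\xi\|)$, telescoping (12) identifies $\mu^*$ as the optimal average reward.

Finally, put $Y_k=(\bar A\bar p_k)^\top G\xi_k$. The equation for $G$ gives

$$\bar p_{k+1}^\top KC\xi_k=\sqrt{1-\|\bar A\bar p_k\|^2}\;\theta_k^\top B^\top G\xi_k+Y_k-\mathbb E[Y_{k+1}\mid\mathcal G_k].$$

The last two terms telescope in expectation, and the square root lies in $[\sqrt{1-\alpha_0},1]$. This proves the upper bound in (11). Aligning $\theta_k$ with $B^\top G\xi_k$ proves the lower bound. ∎

**Theorem 2.** Let Assumption 3 hold, and let the barrier be ellipsoidal with $B\ne0$ and $\alpha_0<1$. Put

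$$\kappa_{\rm ell}^*=\frac{2\mu^*}{\sqrt M}.$$

Every $\kappa>\kappa^*_{\rm ell}$ is safe, and every $\kappa<\kappa^*_{\rm ell}$ is unsafe. Moreover, $\kappa^*_{\rm ell}=0$ if and only if $B^\top G=0$.

*Proof.* The last claim follows from (11) and $P\succ0$.

Write $\hat x_k=\rho_kp_k$ and $z_k=\bar A\hat x_k+\beta_kB\theta_k$, with $\rho_k,\beta_k\ge0$ and unit vectors $p_k,\theta_k$. The direction of a zero vector is fixed arbitrarily. Put $s_k=S(p_k,\theta_k)$ and $d_k=\rho_k-\|z_k\|$. Admissibility means $d_k\ge(1-\sqrt\alpha)\rho_k$.

Suppose $\rho_k\ge\rho_0/2$. Then

$$\|z_k-\rho_ks_k\|=\sqrt{\rho_k^2-\|\bar A\hat x_k\|^2}-\beta_k\le\frac{\rho_k^2-\|z_k\|^2}{\rho_k\sqrt{1-\alpha_0}}\le\frac{2d_k}{\sqrt{1-\alpha_0}}.$$

So both $p_{k+1}$ and the direction $p'_k$ of $z_k$ lie within $O(d_k+\|\nu_k\|)$ of $s_k$. Here and below, constants do not depend on $\varepsilon$, $k$ or the controller. Convexity of the norm gives

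$$(p_k')^\top\nu_k\le\rho_{k+1}-\|z_k\|\le p_{k+1}^\top\nu_k.$$

Define $W_k=\rho_k+\varepsilon\Psi(p_k,\xi_k)$ and

$$D_k=s_k^\top Kv_k+\varepsilon\big(\Psi(s_k,\xi_{k+1})-\mathbb E[\Psi(s_k,\xi_{k+1})\mid\mathcal G_k]\big).$$

Given $\mathcal G_k$, the variable $D_k$ is a centered Lipschitz function of $(w_k,v_k)$, so (8) holds. Replacing $p'_k$ and $p_{k+1}$ by $s_k$ and using (13), we obtain

$$W_{k+1}-W_k=-d_k+\varepsilon\mu_k+D_k+O\big(d_k\sqrt{r_k}+r_k\big), \tag{14}$$

where

$$\mu_k=s_k^\top KC\xi_k+\mathbb E[\Psi(s_k,\xi_{k+1})\mid\mathcal G_k]-\Psi(p_k,\xi_k).$$

By (12), $\mu_k\le\mu^*$, with equality when $\theta_k$ attains the maximum. On the event of Lemma 2, both $\sqrt{r_k}$ and $W_k-\rho_k$ are $O(\sqrt\varepsilon)$.

Suppose $\kappa>\kappa_{\rm ell}^*$. Choose $\eta>0$ so that $\bar\rho:=\sqrt M-2\eta>\rho_0$ and $\kappa\bar\rho/2>\mu^*+\eta$. Work on the event of Lemma 2 for $\phi\equiv-\eta$ and a sufficiently large $L$. When $\rho_k\ge\bar\rho$ we have $d_k\ge\kappa\varepsilon\bar\rho/2$, so for small $\varepsilon$, (14) gives

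$$W_{k+1}-W_k\le-\eta\varepsilon+D_k+Lr_k.$$

By (9), $W$ rises by at most $\eta$ during any stay in $\{\rho\ge\bar\rho\}$. Each stay starts at a radius of at most $\bar\rho+\sqrt\varepsilon$. Hence $\|x_k\|\le\bar\rho+\eta+O(\sqrt\varepsilon)<\sqrt M$ for all $k\le T$.

Suppose instead that $\kappa<\kappa_{\rm ell}^*$. Choose $\eta\in(0,\rho_0/4)$ with $\kappa(\sqrt M+\eta)/2<\mu^*-\eta$. Let the nominal controller take a maximizer $\theta_k$ in (12) at $(p_k,\xi_k)$, together with $\beta_k^2=\alpha\rho_k^2-\|\bar A\hat x_k\|^2$. This law depends only on $(x_k,\hat x_k)$, is admissible, and has $d_k=(1-\sqrt\alpha)\rho_k$.

Work on the event of Lemma 2 for $\phi\equiv-\eta$ and $-D_k$. While $\rho_k\in[\rho_0/2,\sqrt M+\eta]$, (14) gives

$$W_{k+1}-W_k\ge\eta\varepsilon+D_k-Lr_k.$$

By (9), $\rho_t\ge\rho_0-2\eta+\Delta\varepsilon t$ up to and including the first exit from this interval. The exit therefore occurs through the upper end within $O(1/\varepsilon)$ steps. At that time $\|x_t\|>\sqrt M$. ∎

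**Corollary 1.** In the setting of Theorem 2, suppose the plant has one output, is controllable and observable, and has $K\ne0$. Then $\kappa^*_{\rm ell}>0$.

*Proof.* Suppose $B^\top G=0$, and let $b_i$ be a column of $B$. Then

$$0=b_i^\top G=C\sum_{j\ge0}(K^\top\bar A^jb_i)F^j.$$

By Cramer's rule, $\sum_j(K^\top\bar A^jb_i)t^j=N(t)/\det(I-t\bar A)$ for a polynomial $N$ of degree less than $n$. Multiplying the display on the right by the denominator polynomial evaluated at $F$ gives $CN(F)=0$.

Observability makes $C,CF,\dots,CF^{n-1}$ linearly independent, so $N=0$. Thus $K^\top\bar A^jB=0$ for all $j$. Since $(\bar A,B)$ is controllable, $K=0$, a contradiction. ∎

**Remark 1.** For the inverted pendulum and barrier of [12], direct minimization gives $\alpha_0=1-2\Delta t/\sqrt3+\Delta t^2$. Corollary 1 therefore applies for every sampling period $\Delta t\in(0,1)$. This is a small-noise statement, and makes no claim about the particular noise level simulated there.

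### C. Gated Output-Feedback Safety Filter

The plant may lack the control authority to enforce the critical margin. We now drop Assumption 3 and give a remedy that leaves (6) unchanged.

Fix a level $\ell>0$ with $V(\hat x_0)\le\ell<\hat M$. Fix also a measurable admissible feedback $\pi_k(\hat x_k)$, such as the filter's response to the zero command. The *gated filter* applies

$$u_k=\begin{cases}\text{an admissible input nearest to }\hat u_k,&V(\hat x_k)\le\ell,\\ \pi_k(\hat x_k),&V(\hat x_k)>\ell.\end{cases} \tag{15}$$

Closing the gate does not restore the hypothesis of Lemma 1. The last accepted command may be correlated with all later innovations, and its effect persists in the estimate. By (3), however, all of this correlation passes through one $n$-dimensional error vector. The next lemma, a Gaussian form of the argument in [15], bounds the advantage that this vector gives.

**Lemma 4 (Informed Selection).** Let $(e,Y)$ be a nondegenerate centered Gaussian vector with $e\in\mathbb R^n$, and put

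$$J=\ln\det\operatorname{cov}(e)-\ln\det\operatorname{cov}(e\mid Y).$$

Let $Z$ be conditionally independent of $Y$ given $e$. Let $\mathcal E(z)$ be a jointly measurable family of sets with $\mathbb P[Y\in\mathcal E(z)]\le\delta$ for each fixed value $z$ of $Z$. Then

$$\mathbb P[Y\in\mathcal E(Z)]\le\mathbb P\big[\chi^2_{n+2}\ge2\ln(1/\delta)-J\big].$$

*Proof.* Put $X=e^\top\operatorname{cov}(e)^{-1}e$, which has the law $\chi_n^2$. By Bayes' rule, the densities satisfy

$$\frac{p(Y\mid e)}{p(Y)}=\frac{p(e\mid Y)}{p(e)}\le\exp\Big(\frac{J+X}{2}\Big).$$

Given $(e,Z)$, the event therefore has probability at most $\min\{1,\delta\exp((J+X)/2)\}$. This is the conditional probability that an independent $\chi^2_2$ variable is at least $2\ln(1/\delta)-J-X$. Taking expectations completes the proof. ∎

For $s<T$ and a deterministic point $z$, consider the fallback trajectory

$$X_{s+1}=z+\nu_s,\qquad X_{k+1}=A_kX_k+B_k\pi_k(X_k)+\nu_k\quad(k>s). \tag{16}$$

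Say that it *fails* if it reaches $\{V\ge\hat M\}$ by time $T$ without first visiting $\{V\le\ell\}$. This event involves no informed decision.

**Theorem 3.** Suppose that (16) fails with probability at most $\delta\in(0,1)$, for every $s<T$ and every $z=A_sx+B_su$ with $V(x)\le\ell$ and $u$ admissible at $x$. Then, for every informed nominal controller, the gated filter satisfies

$$P_e\le\sigma+\sum_{s=0}^{T-1}\mathbb P\big[\chi^2_{n+2}\ge2\ln(1/\delta)-J_s\big], \tag{17}$$

where $J_s=\ln\det P_s-\ln\det\operatorname{cov}(e_s\mid\tilde y_{s:T-1})$ is finite. In addition:

- i) If $\Theta(\ell)>0$, one may take $\delta=e^{-\Theta(\ell)(\hat M-\ell)}$.
- ii) If $Q_s\succ0$, then for every horizon,

$$J_s\le\ln\det\big(I+P_s(C_s^\top R_s^{-1}C_s+A_s^\top Q_s^{-1}A_s)\big).$$

*Proof.* Let $\mathcal E_s(z)$ be the set of innovation sequences $\tilde y_{s:T-1}$ for which (16) fails. Suppose the estimate first reaches $\{V\ge\hat M\}$ at a time $t\le T$. Let $s<t$ be the last earlier time with $V(\hat x_s)\le\ell$. From time $s+1$ to time $t$, the estimate follows (16) with $z=z_s$. Hence

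$$\Big\{\max_{k\le T}V(\hat x_k)\ge\hat M\Big\}\subseteq\bigcup_{s=0}^{T-1}\big\{\tilde y_{s:T-1}\in\mathcal E_s(z_s)\big\}.$$

Fix $s$. By (3), $\tilde y_{s:T-1}$ is a linear function of $e_s$ and noises independent of $\mathcal G_s$. It is therefore conditionally independent of $z_s$ given $e_s$. The vector $(e_s,\tilde y_{s:T-1})$ is nondegenerate, because $P_s\succ0$ and each $\tilde y_k$ contains a fresh nondegenerate term $v_k$. Lemma 4, a union bound and (5) give (17).

Claim i) is Lemma 1 applied to (16).

For ii), the innovations from time $s$ onward are functions of $C_se_s+v_s$, $A_se_s+w_s$ and later noises. Given all of these, $e_s$ has covariance

$$\big(P_s^{-1}+C_s^\top R_s^{-1}C_s+A_s^\top Q_s^{-1}A_s\big)^{-1}.$$

Conditioning on less can only increase this covariance. ∎

**Corollary 2.** Let $b=0$, $V(\hat x_0)\le\hat M/3$, $\ell=2\hat M/3$ and $J=\max_sJ_s$. Suppose the margin satisfies

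$$c\ge3\psi+3q\Big(n+2+\frac J2+2\ln\frac T\sigma\Big). \tag{18}$$

Then the gated filter has $P_e\le2\sigma$ for every informed nominal controller. For every uninformed one, it produces exactly the same inputs as the original filter with probability at least $1-\sigma$.

*Proof.* Let $\Lambda$ denote the bracket in (18). Since $c=(1-\alpha)\hat M$,

$$\Theta(2\hat M/3)\frac{\hat M}{3}\ge\Theta(\hat M/3)\frac{\hat M}{3}=\frac{c/3-\psi}{q}\ge\Lambda.$$

Theorem 3 thus applies with $\delta=e^{-\Lambda}$. The bound $\mathbb P[\chi^2_d\ge r]\le2^{d/2}e^{-r/4}$ makes each summand in (17) at most $\sigma/T$. For an uninformed controller, Lemma 1 bounds the probability that the gate ever closes by $Te^{-\Lambda}\le\sigma$. ∎

Under the noise scaling of Assumption 3 with $Q\succ0$, the number $J$ is bounded independently of $\varepsilon$ and $T$. The margin (18) is then $O(\varepsilon^2(1+\ln(T/\sigma)))$. A positive threshold in Theorem 1 ii) or Theorem 2 forces the ungated filter to use a margin of order $\varepsilon$.

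**Remark 2.** For fixed $n$ and $J$, the bound of Lemma 4 is of order $\delta(\ln(1/\delta))^{n/2}$, and the lemma admits no smaller order. To see this, let $e$ and $Y$ be standard Gaussian vectors with cross-covariance $I/2$. Let $\mathcal E(z)$ be the ball centered at $z$ with probability $\delta$, and take $Z=2e$. When $\|Z\|^2\le\ln(1/\delta)$ and $\delta$ is small, this ball has radius at most one. On it, the density ratio is at least a constant times $\exp(\|e\|^2/2)$. Integrating over these values of $e$ gives the stated order.

## IV. Illustrative Example

In this example no feasible tuning of the original filter is safe, whereas the gated filter is. All numbers are analytic bounds. Let $\varepsilon=10^{-3}$, $\varrho=1-\varepsilon/4$, $T=10^4$, $\hat x_0=0$, $h(x)=1-\|x\|^2$, and

$$A=\begin{bmatrix}1&0\\0&\varrho\end{bmatrix},\quad B=\begin{bmatrix}1\\0\end{bmatrix},\quad C=I,\quad Q_k=\varepsilon^2(2I-A^2),\quad R_k=P_0=2\varepsilon^2I.$$

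Then $P_k=P_0$, $K=A/2$ and $\Sigma_k=\varepsilon^2A^2$, so we may take $\psi=q=2\varepsilon^2$. With $\gamma=0.01$ we have $\hat M=0.9801$ and $\sigma=(T+1)e^{-25}<1.4\times10^{-7}$.

The second state is not actuated, so feasibility requires $\alpha\ge\varrho^2$. We use the tightest feasible filter, $\alpha=\varrho^2$ and $b=0$.

**Uninformed controllers.** The bound (7) gives $P_e<0.021$. Lemma 1 with $\ell=0.05$ and $\ell'=0.5$ shows further that $V(\hat x_k)$ reaches $0.5$ with probability less than $10^{-40}$.

**An informed controller.** Let $s_k=\operatorname{sign}(e_{k,1})$ and $\hat u_k=\varrho|\hat x_{k,1}|s_k-\hat x_{k,1}$. Then $V(z_k)=\varrho^2V(\hat x_k)$ almost surely, so every feasible tuning accepts every command. Iterating $|\hat x_{k+1,1}|\ge s_k\hat x_{k+1,1}$ gives

$$|\hat x_{T,1}|\ge\frac12\sum_{k<T}\varrho^{T-1-k}|e_{k,1}|+\frac12\sum_{k<T}\varrho^{T-1-k}s_kv_{k,1}.$$

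The first term has mean $4(1-\varrho^T)/\sqrt\pi>2.07$, and the second is a centered Gaussian variable. The covariance matrix of $(e_{k,1})_k$ has norm at most $6\varepsilon^2$, and $\sum_j\varrho^{2j}<2001$. By Gaussian concentration, each term falls $0.5$ below its mean with probability less than $e^{-41}$. Hence $|x_{T,1}|>1.06$ with probability at least $1-2e^{-41}-e^{-25}$.

**The gated filter.** Take $\ell=0.5$ and $\pi(\hat x)=-(1-\varrho)\hat x_1$. Theorem 3 applies with $\delta=e^{-119}$ and $J_s\le2\ln4$. The sum in (17) is at most $T\,\mathbb P[\chi_4^2\ge235]<10^{-44}$. For uninformed controllers, the gate closes with probability less than $10^{-40}$.

**Table I.** Worst-case exit probabilities in the example.

| Filter | Uninformed controllers | Informed controllers |
|---|---|---|
| Original (6) | $<2\times10^{-7}$ | $>1-10^{-10}$ |
| Gated (15) | $<2\times10^{-7}$ | $<2\times10^{-7}$ |

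## V. Conclusion

We have shown that the safety of a Jensen-based output-feedback filter depends on what the nominal controller knows. In the time-invariant small-noise regime, we found the exact critical margin for fully actuated systems with compact regular level sets, and for ellipsoidal barriers under any actuation. A memoryless gate restores a margin of the order of the noise variance, up to dimensional and logarithmic factors.

For underactuated systems with general barriers, Theorem 1 gives only a sufficient margin. The exact threshold in that case, the behavior at the threshold itself, and the effect of input bounds remain open.

## References

[1] A. D. Ames, X. Xu, J. W. Grizzle, and P. Tabuada, "Control barrier function based quadratic programs for safety critical systems," *IEEE Trans. Autom. Control*, vol. 62, 2017.

[2] A. Agrawal and K. Sreenath, "Discrete control barrier functions for safety-critical control of discrete systems with application to bipedal robot navigation," *Robotics: Science and Systems*, 2017.

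[3] S. Dean, A. J. Taylor, R. K. Cosner, B. Recht, and A. D. Ames, "Guaranteeing safety of learned perception modules via measurement-robust control barrier functions," *Conf. Robot Learning*, 2020.

[4] D. R. Agrawal and D. Panagou, "Safe and robust observer-controller synthesis using control barrier functions," *IEEE Control Syst. Lett.*, vol. 7, 2023.

[5] N. Jahanshahi and M. Chen, "Control barrier–value functions under partial observability: Safety guarantees via conformal prediction," arXiv:2608.13819, 2026.

[6] R. K. Cosner, P. Culbertson, A. J. Taylor, and A. D. Ames, "Robust safety under stochastic uncertainty with discrete-time control barrier functions," *Robotics: Science and Systems*, 2023.

[7] J. Steinhardt and R. Tedrake, "Finite-time regional verification of stochastic non-linear systems," *Int. J. Robot. Res.*, vol. 31, 2012.

[8] R. K. Cosner, P. Culbertson, and A. D. Ames, "Bounding stochastic safety: Leveraging Freedman's inequality with discrete-time control barrier functions," *IEEE Control Syst. Lett.*, vol. 8, 2024.

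[9] A. Clark, "Control barrier functions for stochastic systems," *Automatica*, vol. 130, 2021.

[10] M. Kishida, "Risk-aware control of discrete-time stochastic systems: Integrating Kalman filter and worst-case CVaR in control barrier functions," *IEEE Conf. Decision and Control*, 2024.

[11] R. Lin and M. Egerstedt, "Stochastic control barrier functions under state estimation: From Euclidean space to Lie groups," arXiv:2601.16198, 2026.

[12] J. Zhao, Z. Cai, and X. Yin, "Output-feedback safe control of discrete-time stochastic systems with chance constraints," arXiv:2604.12956, 2026.

[13] I. Pikovsky and I. Karatzas, "Anticipative portfolio optimization," *Adv. Appl. Probab.*, vol. 28, 1996.

[14] D. Russo and J. Zou, "Controlling bias in adaptive data analysis using information theory," *AISTATS*, 2016.

[15] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth, "Generalization in adaptive data analysis and holdout reuse," *Adv. Neural Inf. Process. Syst.*, 2015.

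[16] L. Sha, "Using simplicity to control complexity," *IEEE Software*, vol. 18, 2001.

[17] C.-Z. Bai, F. Pasqualetti, and V. Gupta, "Data-injection attacks in stochastic control systems: Detectability and performance tradeoffs," *Automatica*, vol. 82, 2017.

[18] B. D. O. Anderson and J. B. Moore, *Optimal Filtering*. Dover, 2005.

[19] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford Univ. Press, 2013.

[20] O. Hernández-Lerma and J. B. Lasserre, *Discrete-Time Markov Control Processes: Basic Optimality Criteria*. Springer, 1996.
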